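# Socially-Optimal Incentivized Online Learning with Adversarial Rewards and Hard Utilization Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal pays $N$ agents with private costs to pull $K$ arms over $T$ slots. Each agent has a utilization cap, and the caps sum to $\Phi$. For IID rewards, Wang, Gao and Huang gave a per-slot truthful mechanism with $O(\sqrt{K\Phi T\ln T})$ welfare regret and deficit, which may exceed the caps by order $\sqrt T$. They left adversarial rewards open. We give a per-slot truthful, polynomial-time mechanism that allows arbitrary rewards and never exceeds a cap. Its regret and deficit are $O(\sqrt{(K+N)\Phi T\ln(KT)})$. The mechanism maintains a demand for each arm and quotes the prices that would clear this demand against past bids. For IID rewards we also remove the logarithm. Lower bounds show that the regret is optimal, up to the logarithm in the adversarial case, and that some deficit is unavoidable.

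## I. Introduction

### A. Background and Motivation

A crowdsensing platform cannot visit locations itself, and a content provider does not own the edge servers that run its tasks. Both must buy actions from others while learning what those actions are worth. Wang, Gao and Huang [1] formalized this as IOL. Their mechanism combines upper confidence bounds, Lagrange multipliers and a VCG auction.

Their main theorem has two limitations. It needs IID rewards, although demand and data quality change over time. It also enforces the caps only asymptotically. The first future direction listed in [1] is a mechanism for adversarial rewards.

### B. IOL Optimization without a Reward Model

In IOL, a reward estimate also determines payments. Hence small welfare regret does not protect the principal.

For example, take one arm and one agent with zero cost and no cap. Let the reward be $1$ for $T/2$ slots and $0$ afterwards. The mechanism of [1] always pulls the arm, which is optimal for welfare. But it pays at least the running average reward, so its deficit is at least $(T/2)\ln2$.

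We therefore need prices that are high enough on average for every arm, yet not too high on the arms actually pulled. They must be found without knowing the cost distribution.

### C. Main Results and Key Contributions

| | Rewards | Regret and deficit | Violation bound |
|---|---|---|---|
| [1, Theorem 2] | IID | $O(\sqrt{K\Phi T\ln T})$ for large $T$ | at least $\frac14N^{3/2}\sqrt{\Phi T/K}$ |
| **Theorem 2** | **arbitrary** | $O(\sqrt{(K+N)\Phi T\ln(KT)})$ | **zero** |
| Theorem 3(a) | IID | $O(\sqrt{(K+N)\Phi T})$ | zero |
| Theorem 3(b) | IID | $O(\sqrt{K\Phi T}+N)$ | $2N\sqrt{\Phi T/K}$ |

- *Adversarial rewards.* For $N=O(K)$ and $T\ge K$, Theorem 2 keeps the regret and profit rates of [1], drops the reward model, and removes all violation.
- *IID rewards.* Theorem 3(b) improves the leading order of all three bounds of [1], for any $N$.
- *Limits.* Theorem 4 shows that both $K$ and $N$ must appear in the regret when violation is zero. It also shows that nonnegative profit, as asked in Requirement 2 of [1], is incompatible with sublinear regret and violation.

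Section II reviews related work and Section III gives the model. Sections IV and V present the mechanism and its guarantees. Section VI concludes, and the appendices contain the proofs.

## II. Related Works

### A. Learning with Incentives

We keep the auction of [1] and change the prices supplied to it. Our queues are a standard primal-dual device; see [2].

Dai, Golrezaei and Jaillet [3] obtain $\tilde O(\sqrt T)$ regret under hard constraints, and they also predict consumption from past reports. Their agents are forward-looking and discount the future, which is a harder incentive problem than ours. However, their values are IID and there is no bandit reward to learn. Chen, Feng and Zhao [4] study procurement with stochastic values. Hu and Simchi-Levi [5] obtain ex-post monotone allocations for adversarial clicks and fixed scalar bids.

### B. Adversarial Rewards with Random Contexts

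Without payments or caps, IOL is a semi-bandit problem with adversarial rewards and contexts from an unknown distribution. Neu and Valko [6] obtained $T^{2/3}$ rates for random action sets. Schneider and Zimmert [7] obtained $\tilde O(\sqrt{KT})$ when one arm is pulled per slot. Van Erven et al. [8] obtained $\sqrt T$ regret with polynomial dependence on the dimension for combinatorial actions. They run a learner on an empirical mean action set, and our demand vector plays a similar role. These works do not control payments or utilization.

We borrow two further ideas. Choosing forecasts so that prescribed biases cancel goes back to Blackwell approachability; see [9]. Our importance weights use the geometric resampling of Neu and Bartók [10]. We resample on future data, as Kulkarni et al. [11] do for Markov decision processes.

The new ingredients are the clearing rule that controls welfare and profit together, a sharp uniform bound on its sampling error (Lemma 4), and a demand update that tolerates this error (Lemma 5).

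## III. System Model

### A. IOL Framework Overview

There are $T\ge2$ slots. In slot $t$, agent $n$ has a private cost vector $c_n^t\in[0,1]^K$, drawn from an unknown distribution that depends only on $n$. These vectors are independent across agents and slots. Their coordinates may be correlated. Remark 1 treats dependent agents.

An adversary chooses the rewards $r^t\in[0,1]^K$. It may use the whole past, but not the costs or random draws of slot $t$.

After receiving bids, the principal proposes a matching $x^t\in\{0,1\}^{N\times K}$ and payments $y^t$. Each agent may decline. Only the rewards of pulled arms are observed. We write
$$z_k^t=\sum_nx_{n,k}^t,\qquad f_n^t=\sum_kx_{n,k}^t,$$
and $|\cdot|$ for the $\ell_1$ norm.

### B. Participation Requirement

As in [1], truthful bidding must be dominant for an agent's payoff in the current slot. A truthful agent's payment must also cover its cost. All long-term guarantees concern this truthful play.

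The principal's profit is
$$\mathtt{Pro}(T)=\mathbb E\sum_t\big(\langle r^t,z^t\rangle-|y^t|\big),$$
and its deficit is $-\mathtt{Pro}(T)$.

### C. Fairness Requirement

Agent $n$ has a public cap $\phi_n\in(0,1]$, and $\Phi=\sum_n\phi_n$. The violation is
$$\mathtt{Vio}(T)=\sum_n\mathbb E\Big(\sum_tf_n^t-\phi_nT\Big)^+.$$

### D. Efficiency

A policy maps costs to a possibly random matching. It is *feasible* if it uses each agent $n$ with probability at most $\phi_n$. Put $\bar r=\frac1T\sum_t\mathbb Er^t$, and let $S^*$ be the supremum of $\mathbb E[\langle\bar r,z\rangle-\langle c,x\rangle]$ over feasible policies. The regret is
$$\mathtt{Reg}(T)=TS^*-\mathbb E\sum_t\big(\langle r^t,z^t\rangle-\langle c^t,x^t\rangle\big).$$
For IID rewards this is the regret of [1], with randomized policies admitted to the benchmark.

## IV. Mechanism Design

### A. Overview of Mechanism $\mathfrak M$

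The mechanism keeps a queue $Q_n^t$ for each agent and a demand $w_k^t\in(0,1]$ for each arm. Queues enforce the caps, and demands determine the prices. The parameters are
$$L=\ln(2KT),\qquad d=(K+N)L,\qquad\eta=L\sqrt{\frac{\Phi}{dT}},\qquad\sigma=\frac1{KT}.$$

### B. Auction and Queues

Given prices $p\le\mathbf 1$, multipliers $\lambda\ge0$ and bids $\hat c\in[0,1]^{N\times K}$, give edge $(n,k)$ the weight $p_k-\lambda_n-\hat c_{n,k}$. Choose a maximum-weight matching $x$. Break ties by fewest edges, and then by a fixed order.

Let $W(p,\lambda,\hat c)$ be its weight and $z(p,\lambda,\hat c)$ the indicator of its arms. Let $W_{-n}$ be the maximum weight without agent $n$. Agent $n$ is paid
$$y_n=\sum_k\hat c_{n,k}x_{n,k}+W-W_{-n}.\tag{1}$$
This is the payment rule of [1].

Set $B_n=\max\{1,\sqrt{\phi_nT}\}$ and $Q_n^1=B_n+1$, and use
$$\lambda_n^t=Q_n^t/B_n,\qquad Q_n^{t+1}=(Q_n^t+f_n^t-\phi_n)^+.\tag{2}$$

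### C. Market-Clearing Prices

The auction uses $p^t=\theta^t-\xi^t$, where $\xi^t$ is a fresh uniform draw from $[0,\sigma]^K$. We take $\theta^1=0$. For $t\ge2$,
$$\theta^t\in\arg\min_{\theta\in[0,1]^K}\ \frac1{t-1}\sum_{s<t}\mathbb E_\xi W(\theta-\xi,\lambda^t,\hat c^s)-\langle w^t,\theta\rangle.\tag{3}$$
Thus $\theta^t$ makes the supply estimated from past bids meet the demand $w^t$, subject to a price ceiling of $1$.

### D. Demand Update

When arm $k$ is pulled in slot $t$, open a *record* containing $k$, $\theta^t$, $\lambda^t$ and the loss $\ell_k^t=1-r_k^t$. In each later slot $s$, *replay* the stored auction on the new bids by computing $z_k(\theta^t-\xi^s,\lambda^t,\hat c^s)$. Close the record the first time this equals $1$. Replays cause no pulls or payments.

Let $Y_k^s$ be the total loss in the records of arm $k$ that are open at the end of slot $s$. Starting from $w_k^1=e^{-2L}$, update
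$$w_k^{s+1}=\min\Big\{1,\ w_k^s\,\frac{1+\eta(1-\theta_k^s)}{1+\eta Y_k^s}\Big\}.\tag{4}$$
A record's mean lifetime is the inverse of the probability of the pull that opened it. So $Y_k$ estimates the loss, and demand grows when rewards exceed prices.

### E. Mechanism Description

In each slot, $\mathfrak M$ does the following.

1. Compute $\lambda^t$ and $\theta^t$ by (2) and (3), and draw $\xi^t$.
2. Collect bids, and propose the matching and the payments (1).
3. Replay the open records, and open one for each pulled arm.
4. Update the queues and demands by (2) and (4).

## V. Performance Analysis

### A. Performance of Mechanism $\mathfrak M$

*1) Instantaneous performance.*

**Theorem 1.** *Suppose the prices $p^t\le\mathbf 1$ are fixed before the bids of slot $t$. Then truthful bidding is dominant in that slot, and a truthful agent's payment covers its cost. Moreover, for any bids, $\sum_{s\le t}f_n^s\le\phi_nt$ for all $n$ and $t$.*

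*2) Long-term performance.* The following is our main result.

**Theorem 2.** *Let $R=\sqrt{(K+N)\Phi T\ln(2KT)}$. Against every reward adversary, $\mathfrak M$ attains*
$$\mathtt{Reg}(T)\le150R,\qquad\mathtt{Vio}(T)=0,\qquad\mathtt{Pro}(T)\ge-150R.$$

We have not optimized the constant. Remark 2 shows that (3) need only be solved approximately, so $\mathfrak M$ runs in polynomial time.

### B. IID Rewards

For IID rewards, a simpler price suffices. It is an index in the style of MOSS [12]. Let $\varepsilon=\sqrt{K/(\Phi T)}$. If arm $k$ has been pulled $s\ge1$ times with mean reward $\tilde r_{k,s}$, set
$$p_k^t=\min\{1,\ \tilde r_{k,s}+\varepsilon^{-1/2}s^{-3/4}\}.\tag{5}$$
For an arm not yet pulled, set $p_k^t=1$. Theorem 3 allows any correlation between agents' costs within a slot.

**Theorem 3.** *Suppose the rewards are IID and the prices are given by (5).*

*(a) With the queues (2), $\mathtt{Vio}(T)=0$ and*
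$$\mathtt{Reg}(T)\le O(\sqrt{K\Phi T})+3\sum_n\sqrt{\phi_nT},\qquad\mathtt{Pro}(T)\ge-O(\sqrt{K\Phi T}).$$

*(b) Suppose $\Phi T\ge K$, and instead take $B_n=1/\varepsilon$ and $Q_n^1=0$. Then $\mathtt{Vio}(T)\le2N\sqrt{\Phi T/K}$, and both regret and deficit are $O(\sqrt{K\Phi T}+N)$.*

For comparison, the violation bound of [1] contains the term $\frac{\Theta^2}{4\delta}\sqrt{NT/(K\Phi)}$, where $\Theta\ge\Phi$ and $\delta<\Phi/N$. This gives the entry in our table.

### C. Limits of the IOL Framework

**Theorem 4.** *Let $M=\lceil\Phi\rceil$ and $\Lambda>0$. Suppose a mechanism has $\mathtt{Reg}(T)\le\Lambda$ and $\mathtt{Vio}(T)\le\Lambda$ on every instance with IID rewards. It may even observe the current costs.*

*(a) If $K\ge32M$ and $\Phi T\ge K$, then $\Lambda\ge\sqrt{K\Phi T}/200$.*

*(b) If all caps equal $\phi\in[1/T,1/2]$ and $K\ge2\Phi+\ln T+2$, then $\Lambda\ge\sqrt{N\Phi T}/22$.*

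*(c) If payments cover costs, $K\ge M$ and $\Lambda\le\Phi T/32$, then on some instance*
$$\mathtt{Pro}(T)\le-\frac{K\min\{1,\Phi\}\,T}{1024\,\Lambda}.$$

When (a) and (b) both apply, the minimax regret with zero violation is therefore $\Theta(\sqrt{(K+N)\Phi T})$ for IID rewards. Adversarial rewards raise it by at most a factor $O(\sqrt{\ln(KT)})$.

## VI. Conclusions and Future Works

Market-clearing prices extend the welfare and profit guarantees of IOL to adversarial rewards, with caps that hold in every slot.

Three questions remain. First, our incentive guarantee is per slot, as in [1], and does not cover agents who bid to influence future prices. Second, we do not know whether the logarithm in Theorem 2 is necessary. Third, Theorem 4(c) matches our deficit bound, up to logarithms, only when $\Phi=O(1)$ and $N=O(K)$.

## Appendix A. The Auction and the Queues

**Lemma 1.** *Consider (2) with any $B_n>0$ and $Q_n^1\in[0,B_n+1]$. Dropping the index $n$, we have $Q^t\le B+1$ for all $t$, and*
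$$\sum_{s\le t}f^s\le\phi t+B+1-Q^1,\qquad\sum_{t\le T}\lambda^t(\phi-f^t)\le\frac{(Q^1)^2+\sum_tf^t+\phi T}{2B}.$$

*Proof.* If $Q^t\ge B$, every edge of the agent has nonpositive weight, so $f^t=0$. Hence $Q^t\le B+1$ throughout. Summing $Q^{s+1}\ge Q^s+f^s-\phi$ gives the first inequality. Summing
$$(Q^{t+1})^2\le(Q^t)^2+2Q^t(f^t-\phi)+f^t+\phi$$
gives the second. ∎

**Proof of Theorem 1.** By (1), an agent that follows the proposal receives the weight of the chosen matching, evaluated at its own true costs, minus $W_{-n}$. The term $W_{-n}$ does not depend on its bid. A truthful bid maximizes the first term and makes the difference nonnegative. The caps follow from Lemma 1 with $Q^1=B+1$. ∎

For our choice of $B_n$ and $Q_n^1$, we also have
$$\sum_{n,t}\lambda_n^t(\phi_n-f_n^t)\le3\sum_n\sqrt{\phi_nT}\le3\sqrt{N\Phi T}.\tag{6}$$
Indeed, if $\phi_nT\ge1$, Lemma 1 bounds agent $n$'s contribution by $3B_n$. Otherwise $\lambda_n^t\le2$, so the contribution is at most $2\phi_nT\le2\sqrt{\phi_nT}$.

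Let $\mathcal U=\{u\in[0,1]^K:|u|\le\Phi\}$, and define
$$\Gamma(u)=\mathbb E\sum_t\langle p^t-r^t,z^t-u\rangle.$$

**Lemma 2.** *We have $\mathtt{Pro}(T)\ge-\Gamma(0)$ and*
$$\mathtt{Reg}(T)\le\sup_{u\in\mathcal U}\Gamma(u)+\mathbb E\sum_{n,t}\lambda_n^t(\phi_n-f_n^t).$$

*Proof.* Deleting agent $n$'s edge from $x$ shows that $W-W_{-n}$ is at most the weight of that edge. Hence $|y^t|\le\langle p^t,z^t\rangle$, which gives the profit bound.

Let a feasible policy choose $x^*$ at costs $c^t$, with arm and agent indicators $z^*$ and $f^*$. Since $x^t$ has maximum weight, the welfare of $x^*$ exceeds that of $x^t$ by at most
$$\langle p^t-r^t,z^t-z^*\rangle+\langle\lambda^t,f^*-f^t\rangle.$$
The pair $(z^*,f^*)$ is independent of $(p^t,r^t,\lambda^t)$. Also $\mathbb Ez^*\in\mathcal U$ and $\mathbb Ef_n^*\le\phi_n$. Take expectations, sum over $t$, and take the supremum over policies. ∎

## Appendix B. Proof of Theorem 2

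Write $\mathbb E_t$ for expectation given $r^t$ and everything before $(c^t,\xi^t)$ is drawn. Define
$$\bar z(\theta,\lambda,c)=\mathbb E_\xi z(\theta-\xi,\lambda,c),\qquad q(\theta,\lambda)=\mathbb E_c\bar z(\theta,\lambda,c),$$
$$\hat q_t(\theta,\lambda)=\frac1{t-1}\sum_{s<t}\bar z(\theta,\lambda,c^s).$$
Put $q^t=q(\theta^t,\lambda^t)=\mathbb E_tz^t$ and $\hat q^t=\hat q_t(\theta^t,\lambda^t)$.

The laws of $\theta-\xi$ and $\theta'-\xi$ are within $|\theta-\theta'|/\sigma$ in total variation. So each coordinate of $\bar z$ is $(1/\sigma)$-Lipschitz in $\theta$ for the $\ell_1$ norm.

### 1. Clearing error

For $v\in[0,1]^K$, define the mismatch
$$\mathcal E^t(v)=\sum_k\Big[(v_k-w_k^t)^++(1-\theta_k^t)(w_k^t-v_k)^+\Big].$$
It is $1$-Lipschitz in $v$, and it is at most $\min\{K,\,|v|+|w^t|\}$.

The objective in (3) is convex. The vector $\hat q_t(\theta,\lambda^t)-w^t$ is a subgradient that depends continuously on $\theta$, so it is the gradient. An arm with $\theta_k=0$ is never selected. The optimality conditions therefore give $\hat q_k^t\le w_k^t$, with equality whenever $\theta_k^t<1$. Thus, for $t\ge2$,
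$$\mathcal E^t(\hat q^t)=0\qquad\text{and}\qquad\mathcal E^t(q^t)\le|q^t-\hat q^t|.\tag{7}$$

The prices and multipliers depend on past bids, so we need a uniform bound on the right side. We start from a classical substitution property of assignment markets (cf. [13]).

**Lemma 3.** *Fix $\theta,\lambda,c$. For almost every $\xi$, deleting an agent removes at most one arm from the selected set and adds none. Deleting an unmatched agent changes nothing. The same holds for every subset of the agents.*

*Proof.* The weights of two matchings with different arm sets differ by a nonconstant affine function of $\xi$. So, almost surely, the optimal arm set is unique for every subset of agents.

Let $x$ and $x'$ be optimal with and without agent $n$. Take a component of $x\triangle x'$ that avoids $n$, and switch it in both matchings. The two weight changes cancel and neither is positive, so both are zero. By uniqueness, this component does not change the arm set.

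If $n$ is matched in $x$, the one remaining component is a path starting at $n$. Its interior arms are covered by both matchings. It ends at an agent, or at an arm covered only by $x$. ∎

We use the following inequality of McDiarmid and Reed [14]; see also [15]. Let $Z\ge0$ be a function of independent variables, with mean $\mu$. Suppose there are functions $Z_i$, not depending on the $i$th variable, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le2Z$. Then
$$\Pr(|Z-\mu|\ge x)\le2\exp\Big(-\frac{x^2}{4(\mu+x)}\Big).\tag{8}$$

**Lemma 4.** *For each $t\ge2$, with probability at least $1-e^{-d}$,*
$$|q^t-\hat q^t|\le16\sqrt{\frac{d\,|q^t|}{t-1}}+\frac{82d}{t-1}.$$

*Proof.* Put $m=t-1$. Fix $\theta$, $\lambda$ and $h\in\{\frac12,1\}^K$, and let $Z=m\langle h,\hat q_t(\theta,\lambda)\rangle$. This is a function of the independent vectors $c_n^s$ with $s<t$.

Obtain $Z_{s,n}$ by deleting agent $n$ from sample $s$. By Lemma 3, $Z-Z_{s,n}$ lies between $0$ and the probability over $\xi$ that $n$ is matched in that sample. These probabilities sum to $m|\hat q_t|\le2Z$, so (8) applies. Since $\mathbb EZ\le m|q|$,
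$$|\langle h,\hat q_t-q\rangle|\le4\sqrt{d|q|/m}+16d/m\tag{9}$$
except with probability $2e^{-4d}$.

We now take a union bound. Let $\theta$ range over a grid of $(KT)^{3K}$ points with spacing $(KT)^{-3}$. Each $Q_n^t$ has one of two forms:

- $Q_n^1+i-(t-1)\phi_n$, with integer $0\le i<t$;
- $i-j\phi_n$, with integers $0\le i\le j\le t-2$.

So $\lambda^t$ has at most $T^{2N}$ possible values. Since $2\cdot2^K(KT)^{3K}T^{2N}\le e^{3d}$, inequality (9) holds for all these $(\theta,\lambda,h)$ with probability at least $1-e^{-d}$.

Every vector $v$ satisfies $|v|\le4\max_h|\langle h,v\rangle|$. To see this, let $h$ equal $1$ exactly where $v$ is positive, and let $h'=\frac32\mathbf 1-h$. Then $\langle h-h',v\rangle=|v|/2$.

Hence $|\hat q_t-q|\le16\sqrt{d|q|/m}+64d/m$ on the grid. Rounding $\theta^t$ to the grid changes each of $q$ and $\hat q_t$ by at most $T^{-2}\le1/m$ in $\ell_1$. This adds at most $(2+16\sqrt d)/m\le18d/m$. ∎

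### 2. Learning one arm

The next lemma does not assume that the pull probability is close to the demand.

**Lemma 5.** *Fix an arm and drop its index. Put $b^t=1-\theta^t$ and $v^t=\min\{w^t,q^t\}$. For every $u\in[0,1]$,*
$$\mathbb E\sum_t\big[v^t\ell^t-w^tb^t-u(\ell^t-b^t)\big]\le\frac{e^{-2L}+2Lu}{\eta}+\frac{15}2\eta T+L.$$

*Proof.* For the analysis, extend the IID sequence $(c^s,\xi^s)$ beyond $T$. Let $\gamma_t\ge1$ be the waiting time until a replay of slot $t$ first selects the arm. Under $\mathbb E_t$ it is geometric with parameter $q^t$ and independent of $z^t$.

Put $G_t=z^t\gamma_t$, with $G_t=0$ when $q^t=0$. The record from slot $t$ is open at the end of exactly the slots in $I_t=\{t,\dots,t+G_t-1\}$. So $Y^s=\sum_{t:s\in I_t}\ell^t$, and
$$\mathbb E_tG_t\le1,\qquad q^t\,\mathbb E_tG_t^2\le2,\qquad\mathbb E_t\min\{G_t,j\}=1-(1-q^t)^j.\tag{10}$$

*Step 1: a potential.* Let $\tilde w$ be the value in (4) before truncation. Then
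$$\tilde w-w^s=\eta(b^sw^s-Y^s\tilde w),\qquad\ln(\tilde w/w^s)\ge\eta(b^s-Y^s)-\eta^2/2.$$
The function $\Psi(w)=w-u\ln w$ is nonnegative on $(0,1]$ and increasing on $[1,\infty)$. Hence $\Psi(w^{s+1})\le\Psi(\tilde w)$, and also $w^{s+1}\le\tilde w$. Telescoping gives
$$\sum_{s\le T}\big[Y^sw^{s+1}-w^sb^s-u(Y^s-b^s)\big]\le\frac{\Psi(w^1)}\eta+\frac{\eta T}2.\tag{11}$$
By (10), $\mathbb E\sum_sY^s\le\mathbb E\sum_t\ell^t$. It remains to prove
$$\mathbb E\sum_{s\le T}Y^sw^{s+1}\ge\mathbb E\sum_tv^t\ell^t-L-7\eta T.\tag{12}$$

*Step 2: demand changes little while a record is open.* The update gives $w^{s+1}\ge w^se^{-\eta Y^s}$. Put $J_t=\sum_{t'\le T}|I_t\cap I_{t'}|$. For $s\in I_t$ with $s\le T$, we have $\sum_{j=t}^sY^j\le J_t$. So $w^{s+1}\ge v^t(1-\eta J_t)$, and
$$\sum_{s\le T}Y^sw^{s+1}\ge\sum_tv^t\ell^t\min\{G_t,T-t+1\}-\eta\sum_tq^tG_tJ_t.$$
We have $v^t\le q^t$, and $q(1-q)^j\le1/(j+1)$ for all $q\in[0,1]$. By (10), the first sum therefore has expectation at least $\mathbb E\sum_tv^t\ell^t-\ln(T+1)$. Note that $\ln(T+1)\le L$.

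*Step 3: records overlap little.* Let $A_t$ count the records open at the end of slot $t-1$. Then
$$J_t\le G_t(1+A_t)+\sum_{j=1}^{T-t}\mathbf 1\{G_t\ge j\}\,G_{t+j}.$$
The variable $A_t$ is known before slot $t$, and $\mathbb E\sum_tA_t\le\mathbb E\sum_tG_t\le T$. Thus (10) gives
$$\mathbb E\sum_tq^tG_t^2(1+A_t)\le4T.$$

For the other term, assume $q^t>0$. The event $\{G_t\ge j\}$ is known before slot $t+j$. Under $\mathbb E_t$ it has probability $q^t(1-q^t)^{j-1}$.

We have $G_t\le j+\gamma'$, where $\gamma'$ is the waiting time after slot $t+j$ for a successful replay of slot $t$. Under $\mathbb E_{t+j}$, the variables $\gamma'$ and $\gamma_{t+j}$ are geometric, and the pair is independent of $z^{t+j}$. A geometric variable with parameter $q$ has second moment at most $2/q^2$. So Cauchy–Schwarz gives
$$\mathbb E_{t+j}\big[(j+\gamma')G_{t+j}\big]\le j+2/q^t.$$
Consequently,
$$q^t\,\mathbb E_t\sum_j\mathbf 1\{G_t\ge j\}G_tG_{t+j}\le\sum_{j\ge1}(q^t)^2(1-q^t)^{j-1}\Big(j+\frac2{q^t}\Big)=3.$$
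Hence $\mathbb E\sum_tq^tG_tJ_t\le7T$. This proves (12), and (11) then gives the lemma. ∎

### 3. Completing the proof

Note that $R=\sqrt{d\Phi T}$. By Theorem 1 there is no violation, and there are at most $\Phi T$ pulls. Each pull has welfare and profit at least $-1$, and $S^*\le\Phi$. If $\Phi T<d$, it follows that $\mathtt{Reg}(T)\le2\Phi T\le2R$ and $\mathtt{Pro}(T)\ge-R$.

Now assume $\Phi T\ge d$. Then $R\ge d\ge\max\{1,\Phi,KL\}$.

Fix $u\in\mathcal U$. Replacing $p^t$ by $\theta^t$ in $\Gamma(u)$ costs at most $\sigma KT=1$. In each coordinate $\theta-r=\ell-b$, and
$$(q-u)(\ell-b)\le\big[\min\{w,q\}\,\ell-wb-u(\ell-b)\big]+(q-w)^++b(w-q)^+.$$
Sum Lemma 5 over the arms, using $Ke^{-2L}\le1/T\le L\Phi$. This gives
$$\begin{aligned}\Gamma(u)&\le1+\frac{3L\Phi}\eta+\frac{15}2\eta KT+KL+\mathbb E\sum_t\mathcal E^t(q^t)\\&\le13R+\mathbb E\sum_t\mathcal E^t(q^t).\end{aligned}\tag{13}$$

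Theorem 1 implies that, for every $t$,
$$\sum_{s\le t}\mathbb E|q^s|\le\Phi t.\tag{14}$$
Put $t_0=L/\eta=R/\Phi$, and split the slots into two ranges.

*Slots with $t-1\le t_0$.* Here $w_k^t\le e^{-2L+\eta(t-1)}\le1/(2KT)$. Use $\mathcal E^t(q^t)\le|q^t|+|w^t|$ and (14). These slots contribute at most $\Phi(t_0+1)+\frac12\le3R$.

*Slots with $t-1>t_0$.* Apply (7) and Lemma 4. The failure events contribute at most $KTe^{-d}\le\frac18$. The terms $82d/(t-1)$ contribute at most $82dT/t_0=82R$.

For the square-root terms, Abel summation of (14) gives $\sum_t\mathbb E|q^t|/\sqrt t\le2\Phi\sqrt T$. Using $t-1\ge t/2$ and the AM–GM inequality, their contribution is at most
$$16\sqrt{2d}\sum_t\frac{\mathbb E|q^t|/\sqrt\Phi+\sqrt\Phi}{2\sqrt t}\le32\sqrt2\,R\le46R.$$

Altogether $\mathbb E\sum_t\mathcal E^t(q^t)\le132R$, so $\Gamma(u)\le145R$ by (13). Lemma 2 and (6) finish the proof. ∎

**Remark 1 (dependent agents).** Suppose the agents form independent groups of size at most $\kappa$. In Lemma 4, delete one group at a time. Delete its unmatched members first. Lemma 3 then shows that $Z$ falls by at most the expected number of matched members. So (8) applies to $Z/\kappa'$, where $\kappa'=\min\{\kappa,K\}$. Replacing $d$ by $\kappa'd$ in the mechanism and the proof gives Theorem 2 with $\sqrt{\kappa'}R$ in place of $R$.

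**Remark 2 (computation).** An approximate solution of (3) adds at most $\sum_{t\ge2}\mathbb E\,\mathcal E^t(\hat q^t)$ to the bounds. Recall that $\hat q_{t,k}$ is $(1/\sigma)$-Lipschitz and vanishes at $\theta_k=0$. So a mismatch of $g$ in one coordinate permits a feasible step of length $\sigma g$ that lowers the objective by at least $\sigma g^2/2$. Inverse-polynomial expected accuracy therefore suffices. Projected stochastic gradient descent attains it with polynomially many matching computations. By (10), the expected total number of replays is at most $KT$.

## Appendix C. Proof of Theorem 3

Since $r^t$ is independent of $(p^t,z^t)$, we may replace it by $\bar r$ in $\Gamma$. Extend each arm's observed rewards to an infinite IID sequence, and put $\beta_s=\varepsilon^{-1/2}s^{-3/4}$.

*Underpricing.* In every slot,
$$\bar r_k-p_k^t\le D_k:=\sup_{s\ge1}(\bar r_k-\tilde r_{k,s}-\beta_s)^+.$$
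Let $X_j=\max_{2^j\le s<2^{j+1}}|\tilde r_{k,s}-\bar r_k|$. Hoeffding's maximal inequality gives $\Pr(X_j\ge x)\le2e^{-2^jx^2}$. Hence $\mathbb EX_j=O(2^{-j/2})$ and $\mathbb EX_j^4=O(4^{-j})$.

Apply $(X-\beta)^+\le\min\{X,X^4/\beta^3\}$ with $\beta=\beta_{2^{j+1}}$. Writing $\omega_j=\varepsilon^22^j$, we obtain
$$\mathbb ED_k\le O(\varepsilon)\sum_{j\ge0}\min\{\omega_j^{-1/2},\omega_j^{1/4}\}=O(\varepsilon).$$

*Overpricing.* Let arm $k$ be pulled $H_k$ times, and put $H=\sum_kH_k$. Then
$$\sum_t(p_k^t-\bar r_k)z_k^t\le\mathbf 1\{H_k\ge1\}+\sum_{s\le H_k}(\beta_s+\varepsilon)+\sum_{s\ge1}(\tilde r_{k,s}-\bar r_k-\varepsilon)^+.$$
The indicator is at most $(1/\varepsilon+\varepsilon H_k)/2$. Also,
$$\sum_{s\le H_k}\beta_s\le4\varepsilon^{-1/2}H_k^{1/4}\le3/\varepsilon+\varepsilon H_k.$$
The last sum has expectation at most $\int_\varepsilon^\infty\sum_{s\ge1}e^{-2sx^2}\,dx\le1/(2\varepsilon)$.

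Combining the two parts, every $u\in\mathcal U$ satisfies
$$\Gamma(u)\le O(\varepsilon\Phi T)+4K/\varepsilon+3\varepsilon\,\mathbb EH=O(\sqrt{K\Phi T})+3\varepsilon\,\mathbb EH.$$

In case (a), $H\le\Phi T$. Lemma 2 and (6) give the claim.

In case (b), $\varepsilon\le1$, so Lemma 1 bounds the total excess use by $2N/\varepsilon$. Hence $\varepsilon H\le\sqrt{K\Phi T}+2N$. Lemma 1 also bounds the multiplier term in Lemma 2 by $\varepsilon(H+\Phi T)/2$. The claim follows. ∎

## Appendix D. Proof of Theorem 4

Define $H_k$ and $H$ as in Appendix C. The violation bound gives $\mathbb E(H-\Phi T)^+\le\Lambda$.

In parts (a) and (c), all costs equal $\frac12$ and the rewards are independent Bernoulli variables. Systematic sampling selects each agent $n$ with probability $\phi_n$, and selects at most $M$ agents at once. So $S^*\ge\Delta\Phi$ whenever $M$ arms have mean $\frac12+\Delta$.

**(a)** We may assume $\Lambda\le\Phi T$. Put $\Delta=\sqrt{K/(\Phi T)}/48$ and $\rho=M/K\le1/32$.

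Make each arm *good*, with mean $\frac12+\Delta$, independently with probability $\rho$. The other arms have mean $\frac12$. The number of good arms has median $M$, so $TS^*$ averages at least $\Delta\Phi T/2$.

Let $h_k=\mathbb E[H_k\mid k\text{ not good}]$. Then $\sum_kh_k\le2\Phi T/(1-\rho)\le4\Phi T$. The KL divergence from the transcript law with $k$ not good to the law with $k$ good is at most $4\Delta^2h_k$. With $\tau=T\min\{1,\Phi\}$, Pinsker's inequality gives
$$\mathbb E[\min\{H_k,\tau\}\mid k\text{ good}]\le h_k+\tau\Delta\sqrt{2h_k}.$$

We have $M\tau\le2\Phi T$ and $\sum_k(H_k-\tau)^+\le(H-\Phi T)^+$. So the expected number of good pulls is at most
$$\rho\big(4\Phi T+\tau\Delta\sqrt{8K\Phi T}\big)+\Lambda\le\Phi T/4+\Lambda.$$
Thus $\Lambda\ge\Delta\Phi T/4-\Delta\Lambda$. Since $\Delta\le1/48$, this proves (a).

**(b)** Let all rewards be $1$. In each slot, each agent independently has all costs $0$ with probability $\phi$, and all costs $1$ otherwise. Let $X\sim\mathrm{Bin}(N,\phi)$ and $A\sim\mathrm{Bin}(T,\phi)$.

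Using up to $K$ zero-cost agents is feasible, so $S^*\ge\Phi-\mathbb E(X-K)^+$. An agent generates welfare only in its zero-cost slots. Its expected contribution is therefore at most $\mathbb E\min\{A,\phi T\}$ plus its violation. Hence
$$2\Lambda\ge N\,\mathbb E(A-\phi T)^+-T\,\mathbb E(X-K)^+.$$

The variance $\nu$ of $A$ is at least $\phi T/2\ge\frac12$. Its fourth central moment is at most $3\nu^2+\nu\le5\nu^2$. By Hölder's inequality,
$$\mathbb E(A-\phi T)^+=\tfrac12\mathbb E|A-\phi T|\ge\frac{\sqrt\nu}{2\sqrt5}\ge\frac{\sqrt{\phi T}}7.$$
Also,
$$T\,\mathbb E(X-K)^+\le T\,\mathbb Ee^{X-K-1}\le Te^{2\Phi-K-1}<\tfrac1{20}.$$
Since $N\sqrt{\phi T}=\sqrt{N\Phi T}\ge1$, we obtain $2\Lambda\ge\sqrt{N\Phi T}/11$.

**(c)** Put $\Delta=8\Lambda/(\Phi T)\le\frac14$. In the null instance, every arm has mean $\frac12-\Delta$. Its regret is $\Delta\mathbb E_0H$, so $\mathbb E_0H\le\Phi T/8$.

Choose at least $K/(2M)$ disjoint blocks of $M$ arms. For a block $C$, the alternative instance raises the means in $C$ to $\frac12+\Delta$. Let $H_C$ count the pulls in $C$, and put $F=\min\{H_C/(\Phi T),1\}$.

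Under the null, $\mathbb E_0F\le\frac18$. Under the alternative,
$$\Lambda\ge\Delta\big(\Phi T(1-\mathbb E_CF)-\Lambda\big),$$
so $\mathbb E_CF\ge\frac34$. By Pinsker's inequality, the KL divergence from the null to the alternative is at least $\frac12$. It is also at most $16\Delta^2\mathbb E_0H_C$.

Summing over the blocks gives $\mathbb E_0H\ge K/(64M\Delta^2)$. Since payments cover costs, profit is at most welfare. On the null instance, therefore,
$$\mathtt{Pro}(T)\le-\Delta\mathbb E_0H\le-\frac{K\Phi T}{512M\Lambda}\le-\frac{K\min\{1,\Phi\}T}{1024\Lambda}.\qquad∎$$
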